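# Optimal Sampling Designs for Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan proved that sampling a data set at rate $r$ reduces the optimal value of a policywise submodular function by a factor of at most $1/r$, and that this is tight for the worst sampling distribution. We determine what the *best* sampling distribution achieves when the sample must be fixed before any state is observed. Consider a monotone policywise submodular function on $n$ items and a matroid of rank $k$. The optimal worst-case loss with $m\ge k$ sampled items is asymptotically $\min\{k,L\}$, where $(Lm/k)^L=n/k$. Thus $k(n/k)^\alpha$ items retain an $\Omega(\alpha)$ fraction of the adaptive optimum, and the loss at rate $r$ falls from $1/r$ to $(1+o(1))\ln(1/r)/\ln\ln(1/r)$. The sample can be computed efficiently from one simulated realization. Over $p$-systems the optimal loss has order $\min\{1/r,\ p+\ln(1/r)/\ln\ln(1/r)\}$ for small $r$. Over arbitrary independence systems it is exactly $1/r$, so no design improves on uniform sampling in the worst case.

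## 1. Introduction

In active learning and adaptive viral marketing, a policy selects items one at a time and observes their states as it goes. When the pool is large, one would like to replace it by a small sample before the policy starts. This is difficult because the items that the policy will need depend on observations that have not yet been made.

Tang and Yuan (2022) measured the cost of this replacement. They introduced policywise submodularity and showed that, under it, any sample containing each item with probability at least $r$ retains an $r$ fraction of the optimum in expectation. A single valuable item shows that this is tight. Their guarantee therefore deteriorates as fast as the data set shrinks.

However, a sampler that knows the prior would never discard that item. The underlying question about data reduction remains:

*How much of the adaptive optimum can be retained by $m$ items that are chosen from the prior alone?*

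We call the resulting loss factor the *design gap*.

**Overview of Results.** We determine the worst-case design gap for every pool size $n$, rank $k$ and sample size $m\ge k$ under matroid constraints, including the leading constant (Theorem 1). We also determine how it depends on the constraint (Theorem 2). Let $r=m/n$ and define $\ell(r)\ge1$ by $\ell(r)^{\ell(r)}=1/r$, so that $\ell(r)\sim\ln(1/r)/\ln\ln(1/r)$ as $r\to0$.

| Monotone utility | Constraint | Design gap at rate $r$ |
|---|---|---|
| policywise submodular | cardinality, matroid, or $p$-system with $p$ fixed | $(1+o(1))\,\ell(r)$ |
| policywise submodular | $p$-system | $\Theta(\min\{1/r,\ p+\ell(r)\})$ |
| policywise submodular | any independence system | exactly $1/r$ |
| adaptive submodular | cardinality | at least $1/r$ |

The first row is an exponential improvement over $1/r$. The last two rows show that it requires both a structured constraint and more than adaptive submodularity. We also show that the adaptivity gap of monotone policywise submodular functions over matroids is $(1+o(1))\ln n/\ln\ln n$ (Theorem 3).

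Our upper bounds assume adaptive monotonicity, and policywise submodularity with respect to every independence system. The $1/r$ bound needs less, but these assumptions hold in the active learning and viral marketing applications of Tang and Yuan.

## 2. Related Works

Golovin and Krause (2011a,b) introduced adaptive submodularity. They showed that adaptive greedy achieves $1-1/e$ under a cardinality constraint and $1/(p+1)$ over a $p$-system. Fujii and Kashima (2016) obtained a sampling bound under a condition stronger than policywise submodularity. Esfandiari et al. (2021) reduce the number of observation rounds, but keep the whole pool available. Dughmi et al. (2023) study non-adaptive sparsifiers for packing problems with independently active items. For independent states, constant adaptivity gaps are known (Asadpour and Nazerzadeh 2016, Bradac et al. 2019). Our states may be arbitrarily correlated.

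The closest result is due to de Azevedo and Hennebelle (2026). They bound the adaptivity gap of influence maximization by $O(\log n/\log\log n)$ under a cardinality constraint, which is the case $m=k$ of our question for that application. Their *depletion* argument runs several rounds with a fresh budget and bounds the value that remains. Our upper bounds have this outline. We add the full trade-off in $m$, general constraints, and matching lower bounds for the policywise submodular class.

Our sampler uses the reweighting method and sampling lemma of Clarkson (1995). Related sampling arguments for non-adaptive greedy algorithms appear in Kumar et al. (2013) and Barbosa et al. (2016). The rank functions in Section 4.3 are a variant of those of Balcan and Harvey (2011).

## 3. Preliminaries

We write $S+e$ for $S\cup\{e\}$. Proofs of all lemmas are in the appendix.

### 3.1. Independence System

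Let $V$ be a set of $n$ items and $\mathcal I\subseteq2^V$ a nonempty downward-closed family. Its *rank* $k$ is the size of its largest member. It is a *$p$-system* if, for every $X\subseteq V$, any two maximal independent subsets of $X$ differ in size by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system.

### 3.2. Items, States and Policies

A random realization $\Phi$, with known prior, assigns each item a state from a finite set. Selecting an item reveals its state. A partial realization $\psi$ records the states on a set $\mathrm{dom}(\psi)$. We consider only those of positive probability.

The utility is $f(S,\Phi)$, with $f(\emptyset,\Phi)=0$. Define
$$\Delta(e\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)+e,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\psi].$$
Define $f_{avg}(\pi\mid\psi)$ in the same way, with the set selected by a policy $\pi$ in place of $e$, and put $f_{avg}(\pi)=f_{avg}(\pi\mid\emptyset)$. By the tower property, $f_{avg}(\pi\mid\psi)$ is the expected sum of the marginals $\Delta$ of the selected items at their times of selection.

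The function $f$ is *adaptive monotone* if $\Delta\ge0$. It is *adaptive submodular* if $\Delta(e\mid\psi^a)\ge\Delta(e\mid\psi^b)$ whenever $\psi^a\subseteq\psi^b$ and $e\notin\mathrm{dom}(\psi^b)$.

For a downward-closed family $\mathcal J$, let $\mathrm{val}(\mathcal J\mid\psi)$ be the maximum of $f_{avg}(\pi\mid\psi)$ over policies that always select a member of $\mathcal J$. For $R\subseteq V$, put
$$\mathrm{OPT}(R\mid\psi)=\mathrm{val}(\mathcal I\cap2^R\mid\psi),\qquad \mathrm{OPT}(R)=\mathrm{OPT}(R\mid\emptyset).$$

### 3.3. Policywise Submodularity and Design Gap

**Definition 1.** The function $f$ is *policywise submodular* if
$$\mathrm{val}(\mathcal J\mid\psi^a)\ge\mathrm{val}(\mathcal J\mid\psi^b)\tag{1}$$
for all $\psi^a\subseteq\psi^b$ and all downward-closed families $\mathcal J$ on $V\setminus\mathrm{dom}(\psi^b)$. It is *admissible* if it is also adaptive monotone.

Condition (1) is the definition of Tang and Yuan imposed for every independence system. To recover (1) from their definition, use the system $\{A:A\setminus\mathrm{dom}(\psi^b)\in\mathcal J\}$.

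**Definition 2.** The *design gap* of an instance with $\mathrm{OPT}(V)>0$ is
$$\Gamma(m)=\frac{\mathrm{OPT}(V)}{\max_{|T|\le m}\mathrm{OPT}(T)}.$$
Let $\Gamma_p(r)$ be its supremum over admissible instances on $p$-systems and sample sizes $m\ge\max\{k,rn\}$. Let $\Gamma_\infty(r)$ be the same supremum over all independence systems.

Some condition like $m\ge k$ is needed, since $f(S)=|S|$ already loses a factor $k/m$. Our lower bounds control $\mathrm{OPT}(T)$ by an affine function of $|T|$, so they also apply to random samples of expected size $m$.

**Lemma 1.** *Let $f$ be admissible.*

1. *$\Delta(e\mid\psi)$ is non-increasing in $\psi$ for every $e\in V$.*
2. *$\mathrm{OPT}(R\mid\psi)\le\mathrm{OPT}(R)$ for all $R$ and $\psi$.*
3. *$\mathrm{OPT}(V\mid\psi)\le\max_{A\in\mathcal I}\sum_{e\in A}\Delta(e\mid\psi)$.*
4. *If a policy $\sigma$, feasible or not, ends with observation $\Psi$, then $\mathrm{OPT}(V)\le f_{avg}(\sigma)+\mathbb E\,\mathrm{OPT}(V\mid\Psi)$.*

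## 4. Design Gaps for a Policywise Submodular Function

For $1\le k\le m\le n$, let $L\ge1$ be the unique solution of
$$(Lm/k)^L=n/k.$$

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following hold for all $1\le k\le m\le n$.*

*(a) Every admissible instance on a $p$-system of rank $k$ satisfies*
$$\Gamma(m)\le\min\{k,\ (1+\varepsilon)L+C_\varepsilon p\}.$$
*A random sample with this guarantee in expectation can be computed from one draw from the prior, with polynomially many evaluations of $\Delta$ and independence tests.*

*(b) Some admissible instance with the constraint $|S|\le k$ satisfies*
$$\Gamma(m)\ge(1-\varepsilon)\min\{k,L\}-C_\varepsilon.$$

**Theorem 2.** *For every integer $p\ge1$ and every $r\in(0,1]$, we have $\Gamma_p(r)\ge1/(r+1/p)$.*

**Corollary 1.** *For fixed $p$, $\Gamma_p(r)=(1+o(1))\ell(r)$ as $r\to0$. Uniformly in $p$ and $r$,*
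$$\Gamma_p(r)=\Theta(\min\{1/r,\ p+\ell(r)\}).$$
*Moreover, $\Gamma_\infty(r)=1/r$.*

*Proof:* We have $L^L(m/k)^{L-1}=n/m\le1/r$, so $L\le\ell(r)$. If $m=k\to\infty$ and $n=\lfloor k/r\rfloor$, then $L\to\ell(r)$. Theorem 1 therefore gives
$$(1-\varepsilon)\ell(r)-C_\varepsilon\le\Gamma_p(r)\le(1+\varepsilon)\ell(r)+C_\varepsilon p.$$
Tang and Yuan (2022, Theorem 2) show that $\mathbb E\,\mathrm{OPT}(T)\ge r'\,\mathrm{OPT}(V)$ if $T$ contains each item with probability $r'$, not necessarily independently. A uniformly random $m$-set thus gives $\Gamma_p(r)\le\Gamma_\infty(r)\le1/r$. Combining these bounds with Theorem 2 and $\Gamma_p(r)\ge1$ proves the first two claims. Letting $p\to\infty$ proves the last. $\square$

### 4.1. Upper Bound of $(1+\varepsilon)L+C_\varepsilon p$

The sampler works on a simulated realization, independent of the real one. It has parameters $q\in[p,k]$ and $N\in\mathbb N$. Put $\kappa=\lceil k/q\rceil$ and $b=m/\kappa$. The parameters chosen below ensure $b>1$.

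A *greedy run on $R$* starts from the current observation and an empty set $A$. It repeatedly selects and observes the item $e\in R\setminus A$ of largest current marginal subject to $A+e\in\mathcal I$. Ties are broken by a fixed order on $V$. It stops after $\kappa$ selections or when no candidate remains. Its *score* is the sum of the marginals of its selections. Items from earlier runs may be selected again, with marginal zero.

An item $e\notin R$ is a *violator* if the run on $R+e$, under the same realization, would select $e$. The two runs agree until $e$ is selected. Hence the violators can be identified from the states observed in the run on $R$.

**The sampler.** Draw $\Phi$ from the prior and give every item weight $1$. For $t=1,\dots,N$:

1. Let $R_t$ consist of the $\lfloor m/2\rfloor$ heaviest items and $\lceil m/2\rceil$ independent draws from $V$, with probabilities proportional to the weights.
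2. Perform a greedy run on $R_t$, keeping all observations from earlier rounds. Let $g_t$ be its score.
3. Multiply the weight of each violator by $b$.

Output $T=R_t$ for a uniformly random $t$.

**Lemma 2.** *Suppose a greedy run has score $g$ and ends with observation $\psi$. If $A\in\mathcal I$ contains no violator, then $\sum_{e\in A}\Delta(e\mid\psi)\le qg$.*

**Lemma 3.** *The total weight $Y_N$ after $N$ rounds satisfies $\mathbb EY_N\le3^Nn$.*

*Proof of Theorem 1(a):* The $N$ runs together form a policy $\sigma$, generally infeasible. Let $\Psi$ be its final observation. Each single run is feasible. By Lemma 1(2), the expectation of $g_t$ given the past and $R_t$ is at most $\mathrm{OPT}(R_t)$. Hence
$$f_{avg}(\sigma)=\mathbb E\sum_tg_t\le N\,\mathbb E\,\mathrm{OPT}(T).\tag{2}$$

A violator is not among the $\lfloor m/2\rfloor$ heaviest items, so its weight before the update is at most $2Y_N/m$. An item that is a violator in $v\ge1$ rounds therefore satisfies $b^{v-1}\le2Y_N/m$.

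By Lemma 3 and Markov's inequality, the event $\mathcal E=\{Y_N\le b\,3^Nn\}$ has probability at least $1-1/b$. On $\mathcal E$, every item is a violator in at most
$$z=2+\log_b(2n/m)+N\log_b3$$
rounds.

Suppose $z<N$, and fix an outcome in $\mathcal E$ and a set $A\in\mathcal I$. In each round, apply Lemma 2 to the non-violators in $A$. Marginals only decrease, so summing over the rounds gives
$$(N-z)\sum_{e\in A}\Delta(e\mid\Psi)\le q\sum_tg_t.$$
By Lemma 1(3), $\mathrm{OPT}(V\mid\Psi)\le q\sum_tg_t/(N-z)$ on $\mathcal E$. Outside $\mathcal E$, Lemma 1(2) bounds it by $\mathrm{OPT}(V)$. Lemma 1(4) and (2) now give
$$\Big(1-\frac1b\Big)\mathrm{OPT}(V)\le\Big(N+\frac{qN}{N-z}\Big)\mathbb E\,\mathrm{OPT}(T).\tag{3}$$

It remains to choose the parameters. For $\eta\in(0,1/4]$, set
$$q=\max\{p,\ 2L^{1-\eta},\ 2\cdot3^{1/\eta}\},\qquad N=\Big\lceil\frac{3+L/(1-\eta)}{1-2\eta}\Big\rceil.$$
The best feasible singleton always loses at most a factor $k$, by Lemma 1(3). If $q>k$ we output it and lose less than $q$.

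Otherwise $\kappa\le2k/q$, so
$$b\ge\frac{mq}{2k}\ge\max\{(Lm/k)^{1-\eta},\ 3^{1/\eta}\}.$$
It follows that $\log_b(n/m)\le L\log_b(Lm/k)\le L/(1-\eta)$, that $\log_b3\le\eta$, and that $1/b\le\eta$. Thus $z\le3+L/(1-\eta)+\eta N\le(1-\eta)N$.

By (3), the loss in either case is at most
$$\frac{N+q/\eta}{1-\eta}=(1+O(\eta))L+O_\eta(p+L^{1-\eta}).$$
The term $O_\eta(L^{1-\eta})$ is at most $\eta L+O_\eta(1)$. Taking $\eta$ small proves the bound. The sampler uses $O(Nn\kappa)$ evaluations and tests. $\square$

### 4.2. Lower Bound of $(1-\varepsilon)\min\{k,L\}-C_\varepsilon$

In this instance, testing a candidate reveals its quality and which of its competitors are better.

*Proof of Theorem 1(b):* Let $\varepsilon<1/2$. We may assume $L^\varepsilon\ge2/\varepsilon$, since bounded $L$ is absorbed by $C_\varepsilon$. Put
$$h=\min\{k,\lfloor(1-\varepsilon)L\rfloor\},\qquad a=\lfloor k/h\rfloor,\qquad\delta=\varepsilon a/m.$$
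Split $V$ into $a$ groups, each of size at least $n/(2a)$. Give the items independent heights $H_e\in\{1,\dots,h\}$ with $\Pr[H_e\ge j]=\delta^{j-1}$.

The state of $e$ lists $\min\{H_{e'},H_e+1\}$ for every $e'$ in its group. The utility is the sum over groups of the largest selected height, taken to be zero for an untouched group. This function is monotone.

*Policywise submodularity.* Let $\lambda$ be the largest height selected so far in a group. Call an item of that group *alive* if its height exceeds $\lambda$. The observations reveal exactly which items are alive and the heights of all the others. The alive heights remain independent, each conditioned to exceed $\lambda$.

Fix $\psi^a\subseteq\psi^b$, with levels $\lambda_a\le\lambda_b$ in a given group. Put $\chi(j)=\min\{h,j+\lambda_b-\lambda_a\}$. Give each item alive under $\psi^b$ the simulated height $\chi(H_e)$, and give every other item its height recorded in $\psi^b$. Do this in every group. Conditional on $\psi^a$, the simulated heights have the law of the true heights conditional on $\psi^b$.

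An optimal policy on top of $\psi^b$ needs only items alive under $\psi^b$. For two such items in one group,
$$\min\{\chi(H_{e'}),\chi(H_e)+1\}=\chi(\min\{H_{e'},H_e+1\}).$$
So the simulated states can be computed from the true ones, and the policy can be executed on top of $\psi^a$. If the largest true height it selects in a group is $H$, then its true gain $H-\lambda_a$ is at least its simulated gain $\chi(H)-\lambda_b$. This proves (1).

*The gap.* Since $a\ge k/(2h)$, we have $1/\delta\le2hm/(\varepsilon k)\le(Lm/k)^{1+\varepsilon}$. Hence $\delta^h\ge k/n$, and the expected number of items of height $h$ in a group is at least
$$\frac n{2a}\,\delta^h\ge\frac h2.$$
By repeatedly selecting an alive item, a policy reaches the maximum height of a group within $h$ selections. Since $ah\le k$,
$$\mathrm{OPT}(V)\ge ah(1-e^{-h/2})\ge a(h-1).$$
For any fixed $T$ with $|T|\le m$,
$$\mathrm{OPT}(T)\le a+\sum_{e\in T}\mathbb E[H_e-1]\le a+\frac{|T|\delta}{1-\delta}\le\frac a{1-\varepsilon}.$$
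Thus $\Gamma(m)\ge(1-\varepsilon)(h-1)\ge(1-2\varepsilon)\min\{k,L\}-2$. Rescaling $\varepsilon$ finishes the proof. $\square$

*Remark (adaptive submodularity is not enough).* Split $V$ into blocks of size $k$. Let $X$ be a uniformly random block, and let every state reveal $X$. Put $f(S)=|S\cap X|+\mathbf 1[S\not\subseteq X]$. All initial marginals equal $1$, and later marginals are those of a known monotone submodular function with singleton values $1$. So $f$ is adaptive monotone and adaptive submodular. With budget $k$, we have $\mathrm{OPT}(V)=k$ and $\mathrm{OPT}(T)\le1+k|T|/n$. The resulting lower bound on the design gap tends to $n/m$ as $k\to\infty$.

### 4.3. Lower Bound of $1/(r+1/p)$

Here the constraint favors selecting whole *packages* of items. Observations leave individual items useful but make the items of most packages mutually redundant. A sample has unusually large overlap with only a few packages, and these are soon spoiled. The main work is to arrange this without violating (1).

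Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and let $c\to\infty$ through multiples of $p/\varepsilon$. Put
$$\Lambda=\varepsilon^{-2},\quad d=\varepsilon c,\quad\gamma=\varepsilon/c,\quad\delta=c^{-3},\quad k=\Lambda c,\quad K=(\Lambda+2)k,\quad\tau=4K/d.$$
Both $\Lambda$ and $\tau$ are independent of $c$.

**The constraint.** The ground set consists of $\Lambda$ disjoint layers $V_i$, each of size $c^2$. A package is a $c$-subset of a layer.

**Lemma 4.** *For large $c$ there is a family $\mathcal B$ with $c^{3\Lambda}$ packages in each layer such that:*

1. *any two packages share at most $\sqrt c$ items;*
2. *for every $X\subseteq V_i$, fewer than $c^2$ packages contain more than $|X|/c+\varepsilon c$ items of $X$.*

A set is independent if its intersection with each layer either lies in a package of $\mathcal B$ or has at most $c/p$ items. Within a layer, a maximal independent subset of $X$ has size between $\min\{|X|,c/p\}$ and $\min\{|X|,c\}$. So this is a $p$-system of rank $k$.

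**The utility.** For $F\subseteq\mathcal B$, let $U(F)$ be the union of its packages. For $\mathcal D\subseteq\mathcal B$ and $|S|\le K$, define
$$\rho_{\mathcal D}(S)=\min\big\{|S\cup U(F)|-(c-d)|F|:\ F\subseteq\mathcal D,\ |F|\le\tau\big\}.\tag{4}$$
Write $\rho_{\mathcal D}(e\mid S)=\rho_{\mathcal D}(S+e)-\rho_{\mathcal D}(S)$.

**Lemma 5.** *For large $c$, we have $\rho_{\mathcal D}(\emptyset)=0$, and the following hold for $|S|<K$ and $e\notin S$.*

1. *$\rho_{\mathcal D}(e\mid S)$ lies in $\{0,1\}$ and is non-increasing in both $S$ and $\mathcal D$.*
2. *If $e\in B\in\mathcal D$ and $|S\cap B|\ge d$, then $\rho_{\mathcal D}(e\mid S)=0$.*
3. *If $B\in\mathcal B\setminus\mathcal D$ lies in $V_i$, $e\in B$ and $S\cap V_i\subseteq B$, then $\rho_{\mathcal D}(e\mid S)=1$.*

A *thinning* of $\mathcal D$ adds to it each package of $\mathcal B\setminus\mathcal D$ independently with probability $1-\delta$. Let $\emptyset=\mathcal D_0\subseteq\dots\subseteq\mathcal D_\Lambda$ arise by successive thinnings. Independently, draw Bernoulli$(\gamma)$ bits $\zeta_j$ and $\xi_{h,j}$, for $1\le j\le K$ and $0\le h<\Lambda$.

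For $|S|\le K$, put $x_h(S)=\rho_{\mathcal D_h}(S)-\rho_{\mathcal B}(S)$. Let $\lambda(S)$ be the least $h<\Lambda$ such that $\xi_{h,j}=0$ for all $j\le x_h(S)$, or $\Lambda$ if there is no such $h$. Put
$$u(S)=\min\Big\{\Lambda,\ \lambda(S)+\sum_{j\le\rho_{\mathcal B}(S)}\zeta_j\Big\}.$$
By Lemma 5(1), the functions $x_h$, $\lambda$ and $u$ are non-decreasing in $S$. With $\theta=1-|S|/K$, define
$$f(S)=\Lambda+1-\theta\,(\Lambda-u(S))-\theta^2.\tag{5}$$
For $|S|>K$, put $f(S)=\Lambda+1$. Then $f$ is monotone and $f(\emptyset)=0$. On independent sets, $1-\theta\le1/(\Lambda+2)$, so
$$u(S)\le f(S)\le u(S)+1.\tag{6}$$

**The states.** For $|S|\le K$, let the *record* $Z(S)$ consist of:

- $\lambda(S)$ and the families $\mathcal D_h$ for $h\le\lambda(S)$;
- all bits $\xi_{h,j}$ with $h<\lambda(S)$;
- all bits $\zeta_j$ with $j\le\rho_{\mathcal B}(S)$.

The record of $S$ determines $u(S)$ and the records of all subsets of $S$.

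For each nonempty $A$ with $|A|\le K$, encode $Z(A)$ in a finite abelian group. Split it into $|A|$ uniformly random shares that sum to it, independently for different $A$, and give one share to each member of $A$. The state of an item is its list of shares.

Any proper subset of the shares of $A$ is uniform noise. Hence observing a set $S$ with $|S|\le K$ reveals $Z(S)$ and nothing more about the families and bits. In particular, $f(S)$ is a function of the observed states.

**The dynamics.** Describe the current position by $(S,\mathcal D,u)$, where $\mathcal D=\mathcal D_{\lambda(S)}$. While $u<\Lambda$ and $|S|<K$, call an unselected item $e$

- *idle* if $\rho_{\mathcal D}(e\mid S)=0$;
- *fresh* if $\rho_{\mathcal B}(e\mid S)=1$;
- *risky* otherwise.

Once $u=\Lambda$ or $|S|\ge K$, every item is idle.

Consider the following *ideal process* on positions, with utility (5). Selecting an item adds it to $S$. A fresh or risky selection *succeeds* independently with probability $\gamma$. A success raises $u$ by one, and a risky success also thins $\mathcal D$. Nothing else changes.

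**Lemma 6.** *For large $c$, from any observation and under any downward-closed constraint, the optimal gains in the true and ideal processes differ by at most $1/K^2$.*

**Lemma 7.** *For large $c$, the function $f$ is admissible.*

*Proof of Theorem 2:* By Lemma 6 and (6), it suffices to estimate $\mathbb Eu$ in the ideal process.

*The full ground set.* Visit the layers in order. In each layer, choose a package outside the current $\mathcal D$ and select its items until one succeeds or the package is exhausted.

At most $\Lambda-1$ thinnings precede any layer. So the probability that the layer has no available package is at most $\exp(-c^{3\Lambda}\delta^{\Lambda-1})=o(1)$. By Lemma 5(3), no selection is idle. A package therefore yields a success with probability $1-(1-\gamma)^c\ge\varepsilon(1-\varepsilon/2)$. Hence
$$\mathrm{OPT}(V)\ge\frac{1-\varepsilon/2}{\varepsilon}-o(1).\tag{7}$$

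*A sample.* Fix $T\subseteq V$ and a feasible policy on $T$. Then $\mathbb Eu$ equals $\gamma$ times the expected number of non-idle selections. Call a risky selection *early* if no risky success precedes it. The expected number of early selections is at most $1/\gamma$.

Call a package in layer $i$ *heavy* if it contains more than $|T\cap V_i|/c+\varepsilon c$ items of $T$. There are fewer than $\Lambda c^2$ heavy packages. Except with probability at most $\Lambda c^2\delta=o(1)$, the first thinning, if it occurs, puts all of them in $\mathcal D$. The exceptional event contributes $o(1)$ to the estimate, since $\gamma k$ is constant.

Outside that event, count the selections in layer $i$ that are neither idle nor early. There are three cases for the final selected set in this layer.

- It has at most $c/p$ items.
- It lies in a package that is not heavy. Then it has at most $|T\cap V_i|/c+\varepsilon c$ items.
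- It lies in a heavy package. By Lemma 5(2), selections after its first $d$ items are never fresh, and they are idle once a thinning has occurred. So at most $d=\varepsilon c$ selections count.

In every case the count is at most $c/p+|T\cap V_i|/c+\varepsilon c$. Sum over the layers, multiply by $\gamma$, and use (6) and $n=\Lambda c^2$. This gives
$$\mathrm{OPT}(T)\le2+\frac{1/p+|T|/n+\varepsilon}{\varepsilon}+o(1).\tag{8}$$

Take $m=\lceil rn\rceil$, which is at least $k$ for large $c$. By Lemma 7, (7) and (8),
$$\Gamma_p(r)\ge\frac{1-\varepsilon/2}{r+1/p+3\varepsilon}.$$
Let $\varepsilon\to0$. $\square$

## 5. Applications

**Application 1: Candidate Lists.** Tang and Yuan (2022, Propositions 1 and 3) show that version-space reduction in pool-based active learning, and independent-cascade influence with full-adoption feedback, are policywise submodular with respect to every independence system. Both are monotone.

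If $m\ge k(n/k)^\alpha$ with $0<\alpha\le1$, then $L\le1/\alpha$. By Theorem 1, a list of $m$ queries or seeds, prepared before any real feedback, supports a policy within a factor $O(p+1/\alpha)$ of the optimum on the whole pool. Running adaptive greedy on the list costs a further factor of at most $p+1$, or $e/(e-1)$ under a cardinality constraint.

Preparing the list examines the whole pool offline. The list can then be reused in every deployment with the same prior. Our lower bounds concern the whole policywise submodular class, and we do not claim that these two applications attain them.

**Application 2: Adaptivity Gaps.** A sample of size $k$ need not be independent. A variant of our argument handles this stronger requirement. Let $\mathrm{STAT}=\max_{A\in\mathcal I}\mathbb Ef(A,\Phi)$.

**Theorem 3.** *For fixed $p$, the supremum of $\mathrm{OPT}(V)/\mathrm{STAT}$ over admissible instances on $p$-systems with $n$ items is $(1+o(1))\ln n/\ln\ln n$.*

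The upper bound combines the Markov step of de Azevedo and Hennebelle (2026) with the counting of violators in Section 4.1. For matroids, their bound is $5\sqrt k$ and is specific to influence maximization on undirected graphs.

*Proof:* The lower bound is Theorem 1(b) with $m=k=\lceil\ln n\rceil$.

For the upper bound, run $N$ rounds. At the start of round $t$, with observation $\psi$, let $h_t(A)$ be the conditional expected gain from selecting the fixed set $A$. Its marginal $h_t(e\mid A)$ is the conditional expectation of the marginal of $e$ after $A$ is observed. So $h_t$ is monotone and submodular. By monotonicity and (1), applied to all subsets of $A\setminus\mathrm{dom}(\psi)$, we have $h_t(A)\le\mathrm{STAT}$ for $A\in\mathcal I$.

Build a maximal independent set $A_t$ greedily for $h_t$. The argument of Lemma 2, with $R=V$ and no limit on the number of selections, gives
$$\sum_{e\in A}h_t(e\mid A_t)\le p\,h_t(A_t)\le p\cdot\mathrm{STAT}\qquad(A\in\mathcal I).$$
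Select and observe $A_t$. Call $e$ a violator if its new marginal exceeds $b\,h_t(e\mid A_t)$, where $b>1$. This has conditional probability at most $1/b$.

If $e$ is a violator in $v_e$ rounds, then $\mathbb E\sum_eb^{v_e}\le2^Nn$. So with probability at least $1-1/b$, every $v_e$ is at most $z=1+\log_bn+N\log_b2$. The argument leading to (3) gives
$$\Big(1-\frac1b\Big)\mathrm{OPT}(V)\le\Big(N+\frac{pbN}{N-z}\Big)\mathrm{STAT}.$$
Take $b=\ln n/(\ln\ln n)^2$ and $N=\lceil(1+\eta)\log_bn\rceil$. For fixed $\eta>0$, the ratio $N/(N-z)$ stays bounded as $n\to\infty$. The gap is therefore at most $(1+\eta+o(1))\ln n/\ln\ln n$, and $\eta$ is arbitrary. $\square$

## Appendix

### A.1. Proof of Lemma 1

For part 1, apply (1) to $\{\emptyset,\{e\}\}$ and use $\Delta\ge0$. An item already observed has marginal zero.

For part 2, a policy on top of $\psi$ can skip the items of $\mathrm{dom}(\psi)$. Apply (1) to the independent subsets of $R\setminus\mathrm{dom}(\psi)$, with $\psi^a=\emptyset$.

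For part 3, write the gain of a policy as its expected sum of marginals and apply part 1.

For part 4, let $\pi^*$ be optimal. Running $\pi^*$ and then $\sigma$, each ignoring the other's observations, has value at least $\mathrm{OPT}(V)$ by adaptive monotonicity. The opposite order selects the same set and has value $f_{avg}(\sigma)+\mathbb Ef_{avg}(\pi^*\mid\Psi)$. Finally, $f_{avg}(\pi^*\mid\Psi)\le\mathrm{OPT}(V\mid\Psi)$. $\square$

### A.2. Proof of Lemma 2

We adapt the standard analysis of greedy (Fisher et al. 1978). The marginals of successive selections are non-increasing. Fix $x>0$, and suppose exactly $i$ of them are at least $x$. Let $G$ be the set of the first $i$ selections, and put $A_x=\{e\in A:\Delta(e\mid\psi)\ge x\}$.

If $i=\kappa$, then $|A_x|\le k\le qi$.

Suppose $i<\kappa$ and $e\in A_x$. Then $e$ is unselected and has marginal at least $x$ after step $i$. Since $e$ is not a violator, the runs on $R$ and $R+e$ coincide. If $G+e$ were independent, there would be an $(i+1)$st selection of marginal at least $x$, a contradiction. Hence $G$ is a maximal independent subset of $G\cup A_x$, and $|A_x|\le pi\le qi$.

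Integrating over $x>0$ proves the lemma. $\square$

### A.3. Proof of Lemma 3

Condition on $\Phi$ and on the rounds before $t$, and put $s=\lceil m/2\rceil$. The expected fraction of the weight on violators equals the probability that one additional draw is a violator.

Consider $s+1$ independent draws together with the heaviest items. A draw is a violator for the set formed by the others only if it occurs nowhere else and is selected by the run on the whole set. At most $\kappa$ draws have this property. By symmetry, the probability is at most $\kappa/(s+1)\le2/b$.

The total weight therefore grows in expectation by a factor of at most $1+b\cdot2/b=3$ in each round. $\square$

### A.4. Proof of Lemma 4

Arrange each layer as a $c\times c$ array. Draw the packages independently, each by choosing one uniform item from every row.

Two packages share at least $j$ items with probability at most $\binom cjc^{-j}\le1/j!$. There are polynomially many pairs, so part 1 holds with probability $1-o(1)$.

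For fixed $X\subseteq V_i$, Hoeffding's inequality shows that a package exceeds the threshold in part 2 with probability at most $e^{-2\varepsilon^2c}$. Hence part 2 fails with probability at most
$$\Lambda\,2^{c^2}\big(c^{3\Lambda}e^{-2\varepsilon^2c}\big)^{c^2}=o(1).\qquad\square$$

### A.5. Proof of Lemma 5

Take $c$ large enough that $\tau\sqrt c\le d$. For $|F|\le\tau$, Lemma 4(1) gives
$$|U(F)|\ge c|F|-\tfrac12|F|^2\sqrt c\ge(c-d/2)|F|.\tag{9}$$
The expression in (4) is thus at least $d|F|/2$, and it equals $|S|\le K$ at $F=\emptyset$. So $\rho_{\mathcal D}(\emptyset)=0$, and every minimizer has $|F|\le\tau/2$.

*Part 1.* Adding $e$ raises each expression in (4) by $0$ or $1$, so the same holds for the minimum.

Let $S\subseteq S'$ and $\mathcal D\subseteq\mathcal D'$, with $e\notin S'$ and $|S'|<K$. Take minimizers $F$ for $\rho_{\mathcal D}(S+e)$ and $F'$ for $\rho_{\mathcal D'}(S')$. Then $F\cup F'\subseteq\mathcal D'$ has size at most $\tau$, and $F\cap F'\subseteq\mathcal D$.

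The sets $(S+e)\cup U(F)$ and $S'\cup U(F')$ have union $(S'+e)\cup U(F\cup F')$. Their intersection contains $S\cup U(F\cap F')$. Therefore
$$\rho_{\mathcal D}(S+e)+\rho_{\mathcal D'}(S')\ge\rho_{\mathcal D'}(S'+e)+\rho_{\mathcal D}(S).$$

*Part 2.* For $X\subseteq B$ we have $\rho_{\{B\}}(X)=\min\{|X|,d\}$. By part 1, $\rho_{\mathcal D}(e\mid S)\le\rho_{\{B\}}(e\mid S\cap B)=0$.

*Part 3.* Let $F$ be a minimizer for $\rho_{\mathcal D}(S+e)$, and let $F_i$ be its part in layer $i$. By (9) and Lemma 4(1), deleting $F_i$ lowers the expression in (4) by at least
$$|U(F_i)\setminus B|-(c-d)|F_i|\ge(d/2-\sqrt c)|F_i|.$$
Since $d/2>\sqrt c$, we must have $F_i=\emptyset$. Then $e\notin U(F)$, so $\rho_{\mathcal D}(S)\le\rho_{\mathcal D}(S+e)-1$. $\square$

### A.6. Proof of Lemma 6

Once $u=\Lambda$ or $|S|\ge K$, the utility depends only on $|S|$ in both processes. So suppose $u<\Lambda$ and $|S|<K$, and write $\lambda=\lambda(S)$.

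Conditioning on $Z(S)$ fixes the variables listed in it and imposes $\xi_{\lambda,j}=0$ for $j\le x_\lambda(S)$. It imposes nothing else. The true process therefore moves as follows.

- An idle selection changes neither $x_\lambda$ nor $\rho_{\mathcal B}$, so the record is unchanged.
- A fresh selection leaves $x_\lambda$ unchanged and exposes one new bit $\zeta_j$.
- A risky selection leaves $\rho_{\mathcal B}$ unchanged and exposes one new bit $\xi_{\lambda,j}$.

In the last case, a zero bit leaves the record unchanged. A one bit raises the level, and $\mathcal D_{\lambda+1}$ is a new thinning of $\mathcal D_\lambda$. Fix a minimizer $F$ for $\rho_{\mathcal B}(S+e)$. With probability at least $1-\tau\delta$ we have $F\subseteq\mathcal D_{\lambda+1}$. Then $x_{\lambda+1}(S+e)=0$, and the level rises by exactly one.

Thus, given the whole history, the next position follows the ideal transition, except with conditional probability at most $\tau\delta$ after a risky success. There are at most $\Lambda$ successes before $u$ reaches $\Lambda$.

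A policy for either process can be followed in the other until the first exception. In the ideal process, it generates the additional observations privately from their conditional law. Since $0\le f\le\Lambda+1$, the optimal gains differ by at most $(\Lambda+1)\Lambda\tau\delta=O(c^{-3})$. This is at most $1/K^2$ for large $c$. $\square$

### A.7. Proof of Lemma 7

We have seen that $f$ is monotone. Fix $\psi^a\subsetneq\psi^b$ and a family $\mathcal J$ as in (1). If $|\mathrm{dom}(\psi^b)|\ge K$ or $\mathcal J=\{\emptyset\}$, the right side of (1) is zero. Otherwise the two positions satisfy
$$S_a\subsetneq S_b,\qquad\mathcal D_a\subseteq\mathcal D_b,\qquad u_a\le u_b.\tag{10}$$

Suppose $j$ selections lower $\theta$ from $\theta_0$ to $\theta_1\ge0$ and raise $u$ from $u_0$ to $u_0+g$. By (5), their gain is
$$\frac jK(\Lambda-u_0+\theta_0+\theta_1)+\theta_1g.\tag{11}$$
This is positive for $j\ge1$. So we may choose an optimal ideal policy from position $b$ that always selects at least one item and stops by the time $|S|=K$.

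We simulate this policy from position $a$, maintaining (10).

- If it requests an item that is idle at $b$, record the selection at $b$ and postpone it at $a$.
- If the item is not idle at $b$, then it is not idle at $a$, by (10) and Lemma 5(1). Select it at $a$ and use its success bit for $b$ as well.

An item that is risky at $a$ cannot be fresh at $b$. If a success is risky at both positions, use the thinning outcomes at $a$ for all packages outside $\mathcal D_b$. If it is risky only at $b$, draw that thinning privately. These rules give the correct law at $b$ and preserve (10). When the simulated policy stops, select all postponed items, which cannot decrease $u$.

Both executions select the same member of $\mathcal J$, and the increase $g$ at $a$ is at least that at $b$. Also $u_0$ is no larger at $a$, while $\theta_0$ and $\theta_1$ are each larger by at least $1/K$. By (11), the gain at $a$ exceeds the gain at $b$ by at least $2/K^2$ on every outcome.

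Applying Lemma 6 at both positions proves (1) for the true process. $\square$
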